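\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm Pr}}
\newcommand{\var}{{\rm Var}}
\newcommand{\tr}{{\rm t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\bfrak}{\mathfrak{b}}
\newcommand{\rfrak}{\mathfrak{r}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\norm}[1]{\lVert#1\rVert}

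\title{Regression discontinuity with censored lifetimes\\ up to the end of follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local polynomial Aalen estimator for the regression discontinuity design is known to satisfy a functional central limit theorem on time intervals at whose end a fixed fraction of the sample is still at risk. In this paper the bandwidth is made a predictable function of the risk set, and the theorem is extended to the whole follow-up period. For hazards of smoothness $s$ in the forcing variable, the rate $n^{-s/(2s+1)}$ is retained if the at-risk probability raised to the power $-s/(s+1)$ is integrable. This can hold when the variance in the existing theorem is infinite, and it is shown to be necessary, whatever the estimator. The exact local asymptotic minimax risk is determined, and a fixed bandwidth is found to be inefficient in general, also under light censoring. Finally, a single estimator is shown to be minimax up to a constant for every sample size and every joint distribution of the forcing variable and the censoring time.
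\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}}} Censoring; counting processes; cumulative hazard; martingales; minimax risk; positivity; predictable bandwidth; treatment effects.

\section{Introduction}\label{sec::intro}
When treatment is given to those units whose value of an observed covariate exceeds a known cut-off, a comparison across the cut-off can be given a causal interpretation in spite of unobserved confounding. This is the regression discontinuity design (see \citet{hahn2001}, and the review by \citet{cattaneo2022}). For uncensored outcomes, both inference \citep{calonico2014} and optimality \citep{armstrong2018,imbens2019} are well understood.

\citet{stoltenberg2022} studied the design for right-censored lifetimes. He estimates the jump of the cumulative hazard at the cut-off by a local polynomial version of the estimator of \citet{aalen1980}, a relative of the estimator of \citet{li1995}. His main result, Theorem~3.3 with Corollary~3.4 of that paper, is a functional central limit theorem on an interval $[0,\tau]$. It requires a positive probability of being uncensored at $\tau$, and it uses one bandwidth at all times. Other work on the design includes the accelerated failure time approach of \citet{adeleke2022}, and the doubly robust pseudo-outcomes of \citet{cho2019} and \citet{schuessler2026}. The last of these allows the censoring to depend on further covariates. It also assumes positivity at the horizon, and it gives each unit one regression weight for the entire follow-up. The bands for conditional cumulative hazards of \citet{musta2026} likewise need an at-risk function that stays away from zero.

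Here we remove the positivity condition, identify what must replace it, and reduce the asymptotic risk to the smallest possible. Sections~\ref{subsec::setting} and~\ref{subsec::results} give the setting and summarise the results. The assumptions and the estimator are in Section~\ref{sec::data}. The limit theory is developed in Sections~\ref{subsec::bias}--\ref{subsec::variance}, its optimality in Section~\ref{subsec::efficiency}, and the finite-sample theory in Section~\ref{subsec::arbitrary}. The longer proofs are in the appendices.

\subsection{The counting processes and the estimand}\label{subsec::setting}
Let $Z$ be the forcing variable, $z_0$ the cut-off, $X=I\{Z\geq z_0\}$ the treatment, and $D=|Z-z_0|$. With potential lifetimes $\widetilde T^0,\widetilde T^1$ and censoring time $C$, we observe $n$ independent copies of $(Z,T,\delta)$, where $T=\min(\widetilde T^X,C)$ and $\delta=I\{\widetilde T^X\leq C\}$. Only units with $D\leq1$ are used, which amounts to a choice of scale. Time runs over a finite interval $[0,\tau]$, and $g=0,1$ indicates the side of the cut-off. Define the hazard $\alpha_g(t,x)$ by
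\[
\pr(T\in\dd t,\,\delta=1\mid X=g,D=x)=\alpha_g(t,x)\,\pr(T\geq t\mid X=g,D=x)\,\dd t .
\]
This is the function $\bar\alpha_g$ of \citet{stoltenberg2022}, written in terms of the distance to the cut-off. Put $N_i(t)=I\{T_i\leq t,\delta_i=1\}$ and $Y_i(t)=I\{T_i\geq t\}$. Then
\[
M_i(t)=N_i(t)-\int_0^tY_i(u)\alpha_{X_i}(u,D_i)\,\dd u
\]
are orthogonal square integrable martingales in the filtration of the observed history, which includes the $Z_i$ from time zero. The estimand is
\[
\Theta(t)=A_1(t)-A_0(t),\qquad A_g(t)=\int_0^t\alpha_g(u,0)\,\dd u .
\]
For its causal interpretation we refer to \citet[Section~1.3]{stoltenberg2022}.

\subsection{The end of follow-up}\label{subsec::results}
Write $\alpha_g^\circ(t)$ for the hazard at the cut-off, and $q_g^\circ(t)$ for the density of $Z$ times the probability of being at risk, both taken at the cut-off from side $g$. The limiting variance in Stoltenberg's theorem is proportional to $\int_0^t\alpha_g^\circ/q_g^\circ\,\dd u$. If units enter a study uniformly in time until it closes, then $q_g^\circ(t)$ is of order $\tau-t$, and this variance is infinite at the end of follow-up. Such integrals are the familiar obstacle to limit theorems on the whole line \citep{gill1983}.

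In the present problem the obstacle comes from the fixed bandwidth. For hazards of smoothness $s$, the difficulty of the problem is measured by
\begin{equation}\label{eq::Ical}
\Ical(t)=\sum_{g=0,1}\int_0^t\Big\{\frac{\alpha_g^\circ(u)}{q_g^\circ(u)}\Big\}^{s/(s+1)}\dd u .
\end{equation}
We prove three results.
\begin{itemize}
\item[(i)] With a bandwidth that is computed from the current risk set, the functional central limit theorem holds on the closed interval $[0,\tau]$, at the usual rate, provided that
\begin{equation}\label{eq::integrability}
\int_0^\tau q_g^\circ(t)^{-s/(s+1)}\,\dd t<\infty,\quad\text{for $g=0,1$}
\end{equation}
(Theorem~\ref{theorem::clt} and Corollary~\ref{corollary::estimator}).
\item[(ii)] The local asymptotic minimax mean squared error, over all estimators, is a constant times $\{\Ical(t)^{s+1}/n^s\}^{2/(2s+1)}$, where the constant depends only on the smoothness class. If \eqref{eq::integrability} fails, no estimator has the usual rate (Theorem~\ref{theorem::minimax}).
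\item[(iii)] For every $n$ and every distribution of $(Z,C)$, the minimax risk is determined up to a constant factor, and is attained without knowledge of that distribution (Theorem~\ref{theorem::finite}).
\end{itemize}
As an illustration, take local linear fitting, so that $s=2$, and $q_g^\circ(t)$ of order $(\tau-t)^\gamma$. Stoltenberg's theorem covers $\gamma=0$, and a fixed bandwidth loses the rate $n^{-2/5}$ at $\gamma=1$. That rate is in fact attainable exactly when $\gamma<3/2$. For every $\gamma>1$ we improve on the fixed bandwidth by a power of $n$.

Several of the tools come from the theory for uncensored data. The smoothness class and the form of the weights in Section~\ref{subsec::arbitrary} are those of \citet{sacks1978}. The duality behind these weights is that of \citet{donoho1994}, used for the regression discontinuity design by \citet{armstrong2018} and \citet{imbens2019}. The rescaling in the proof of (ii) is a renormalisation argument in the sense of \citet{donoho1992}. Bandwidths that adapt to a thin design are studied by \citet{gaiffas2005}, and separate bandwidths for the two sides of a cut-off by \citet{arai2018}. To our knowledge, the role of \eqref{eq::Ical} and the results (i)--(iii) are new.

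\section{The assumptions and the estimator}\label{sec::data}

\subsection{Assumptions}\label{subsec::assumptions}
Fix an integer $p\geq0$, a number $s\in(p,p+1]$, and $L,B>0$. Let $r_p(x)=(1,x,\ldots,x^p)^\tr$, and let $e_0,\ldots,e_p$ be the unit vectors of $\real^{p+1}$. The class $\Acal$ consists of the pairs of measurable functions $\alpha_g\colon[0,\tau]\times[0,1]\to[0,B]$ of the form
\begin{equation}\label{eq::class}
\alpha_g(t,x)=r_p(x)^\tr\beta_g(t)+\rho_g(t,x),\qquad|\rho_g(t,x)|\leq Lx^s .
\end{equation}
No smoothness in $t$ is required. We set $\rho_g(t,x)=0$ for $x>1$. The symbol $\lesssim$ denotes inequality up to a constant that is free of $n$ and $t$. The polynomial in \eqref{eq::class} is bounded by $B+L$ on $[0,1]$, so its coefficients are bounded, and
\begin{equation}\label{eq::continuity}
|\alpha_g(t,x)-\alpha_g(t,0)|\lesssim x^{\min(s,1)} .
\end{equation}
The distribution of the data may change with $n$, though this is not shown in the notation. The functions $\alpha_g^\circ$ and $q_g^\circ$ below do not change with $n$.

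\begin{assumption}\label{assumption::hazard}
The hazards belong to $\Acal$, and $\sup_t|\alpha_g(t,0)-\alpha_g^\circ(t)|\to0$.
\end{assumption}

\begin{assumption}\label{assumption::risk}
On a fixed interval $[0,x_0]$, the measure $\pr(X=g,D\in\dd x,T\geq t)$ has a density $q_g(t,x)$. There are functions $q_g^\circ>0$ on $[0,\tau)$ such that $\sup_{t<\tau}|q_g(t,x)/q_g^\circ(t)-1|\to0$ as $x\downarrow0$ and $n\to\infty$.
\end{assumption}

\begin{assumption}\label{assumption::kernel}
The kernel $K$ is bounded and nonnegative, vanishes outside $[0,1]$, and is positive and continuous on $(0,1)$.
\end{assumption}

The estimator is tuned by numbers $h_n$ and by two processes $a_{g,n}(t)$, which we call working hazards. The choice $a_{g,n}\equiv1$ is allowed.

\begin{assumption}\label{assumption::tuning}
The $a_{g,n}$ are predictable with values in a fixed interval $[a_{\min},a_{\max}]\subset(0,\infty)$, and $a_{g,n}(t)\to_pa_g(t)$ for almost all $t$, with $a_g$ nonrandom. Moreover $h_n\to0$ and $nh_n\to\infty$. If $\inf_{g,t}q_g^\circ(t)=0$, then also $nh_n^{s+1}\geq1$ for large $n$.
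\end{assumption}

The last requirement admits the optimal order $h_n\asymp n^{-1/(2s+1)}$, as well as undersmoothing. In the model of \citet{stoltenberg2022}, with $H$ the censoring distribution and $f_Z$ continuous and positive,
\[
q_g(t,x)=f_Z(z_0\pm x)\{1-H(t)\}\exp\Big\{-\int_0^t\alpha_g(u,x)\,\dd u\Big\}.
\]
By \eqref{eq::continuity}, Assumption~\ref{assumption::risk} then holds as soon as $H(t)<1$ for $t<\tau$. In particular, $H(\tau)=1$ is permitted. The assumption also permits atoms in the censoring distribution, and censoring distributions and densities that differ between the two sides.

\subsection{An Aalen estimator with a risk-set bandwidth}\label{subsec::estimator}
A bandwidth $h(t)$ contributes an amount of order $h(t)^s\,\dd t$ to the bias, and an amount of order $\alpha_g^\circ(t)/\{nq_g^\circ(t)h(t)\}\,\dd t$ to the variance. For a given total bias, the total variance is smallest when $h^{s+1}$ is proportional to $\alpha_g^\circ/q_g^\circ$. Thus $h^s$ times the number at risk in the window ought to be proportional to the hazard. This suggests the following rule.

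Let $Y_{g,i}(t)=I\{X_i=g,D_i\leq1\}Y_i(t)$ and $\Gamma_p=\int_0^1Kr_pr_p^\tr\,\dd v$, and define
\[
R_g(t,h)=\sum_iY_{g,i}(t)I\{D_i\leq h\},\qquad G_g(t,h)=\sum_iY_{g,i}(t)\,(Kr_pr_p^\tr)(D_i/h).
\]
Call $h\in\{1/n,2/n,\ldots,1\}$ \emph{admissible} at time $t$ if
\begin{equation}\label{eq::admissible}
h^sR_g(t,h)\geq nh_n^{s+1}a_{g,n}(t)\qquad\text{and}\qquad G_g(t,h)\succeq\tfrac12R_g(t,h)\Gamma_p,
\end{equation}
where $\succeq$ is the positive semidefinite order. If there is an admissible $h$, let $\hh_g(t)$ be the smallest one and put $J_g(t)=1$. Otherwise put $\hh_g(t)=1$ and $J_g(t)=0$. These processes are predictable. Write $\widehat R_g$ and $\widehat G_g$ for $R_g$ and $G_g$ evaluated at $(t,\hh_g(t))$, and $v_i=D_i/\hh_g(t)$. The estimator is $\widehat\Theta=\widehat A_1-\widehat A_0$, with
\begin{equation}\label{eq::estimator}
\widehat A_g(t)=\sum_i\int_0^tw_{g,i}\,\dd N_i,\qquad w_{g,i}=J_gY_{g,i}K(v_i)r_p(v_i)^\tr\widehat G_g^{-1}e_0 .
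\end{equation}
All weights are zero when $J_g=0$. Apart from the bandwidth and the indicator, this is Stoltenberg's estimator.

We also need a slightly larger family of statistics. Let $\Kcal$ be the set of bounded functions that vanish outside $[0,1]$ and are continuous on $(0,1)$. For $\psi\in\Kcal$, put $m_\psi=\int\psi r_p\,\dd v$ and $\widehat m_\psi=\widehat R_g^{-1}\sum_iY_{g,i}\psi(v_i)r_p(v_i)$, and define
\[
w_{g,i}^\psi=J_gY_{g,i}\big\{\psi(v_i)/\widehat R_g+K(v_i)r_p(v_i)^\tr\widehat G_g^{-1}(m_\psi-\widehat m_\psi)\big\}.
\]
Set
\[
\widehat A_g^\psi(t)=\sum_i\int_0^tw_{g,i}^\psi\,\dd N_i,\qquad M_{g,n}^\psi(t)=\sum_i\int_0^tw_{g,i}^\psi\,\dd M_i,\qquad\widehat\Theta^\psi=\widehat A_1^\psi-\widehat A_0^\psi .
\]
For $\psi=Kr_p^\tr\Gamma_p^{-1}e_\nu$ we have $m_\psi=e_\nu$ and $\widehat m_\psi=\widehat R_g^{-1}\widehat G_g\Gamma_p^{-1}e_\nu$, so the weights reduce to those of \eqref{eq::estimator} with $e_\nu$ in place of $e_0$. In particular, $\widehat A_g$ corresponds to the equivalent kernel $\psi_K=Kr_p^\tr\Gamma_p^{-1}e_0$.

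The weights vanish when $D_i>\hh_g$, and $\sum_iw_{g,i}^\psi r_p(v_i)=J_gm_\psi$. When $J_g=1$, the second condition in \eqref{eq::admissible} gives $|w_{g,i}^\psi|\lesssim1/\widehat R_g$. Together with the first condition this yields, for every outcome,
\begin{equation}\label{eq::weights}
\sum_i|w_{g,i}^\psi|\lesssim1,\qquad nh_n\sum_i(w_{g,i}^\psi)^2\lesssim(\hh_g/h_n)^s .
\end{equation}

\section{General theory}\label{sec::theory}
Assumptions~\ref{assumption::hazard}--\ref{assumption::tuning} are in force in Sections~\ref{subsec::bias}--\ref{subsec::variance}. Define
\[
\eta_g(t)=\Big\{\frac{a_g(t)}{q_g^\circ(t)}\Big\}^{1/(s+1)},\qquad h_g^\circ(t)=h_n\eta_g(t),\qquad V_g(t)=\int_0^t\frac{\alpha_g^\circ(u)}{q_g^\circ(u)\eta_g(u)}\,\dd u .
\]
Under \eqref{eq::integrability}, both $V_g(\tau)$ and $\int_0^\tau\eta_g^s\,\dd u$ are finite.

\subsection{The bandwidth and the bias}\label{subsec::bias}
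The first lemma compares the weights with their counterparts for a nonrandom bandwidth,
\[
\bar w_{g,i}^\psi(t)=\frac{Y_{g,i}(t)\,\psi(D_i/h_g^\circ(t))}{nh_g^\circ(t)q_g^\circ(t)} .
\]
It is essential that part (a) holds for all $t<\tau$, including times at which the risk set is likely to be empty.

\begin{lemma}\label{lemma::bandwidth}{\sc (Bandwidth)}
\begin{itemize}
\item[{\rm(a)}] There is an $n_0$ such that, for each $k>0$, $\E\,\{\hh_g(t)/h_n\}^k\lesssim q_g^\circ(t)^{-k/(s+1)}$ for all $t<\tau$ and $n\geq n_0$.
\item[{\rm(b)}] For almost all $t$, the variables $J_g$, $\hh_g/h_g^\circ$ and $\widehat R_g/(nh_g^\circ q_g^\circ)$ tend to one in probability, and $\sum_i|w_{g,i}^\psi-\bar w_{g,i}^\psi|\to_p0$ for each $\psi\in\Kcal$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app::bandwidth}. \end{proof}

The next lemma takes the place of uniform convergence in $t$, which is not available when $q_g^\circ$ tends to zero.

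\begin{lemma}\label{lemma::integrate}
Assume \eqref{eq::integrability}. Let $\xi_n$ be measurable processes such that $\xi_n(t)\to_p0$ for almost all $t$, and $|\xi_n|\lesssim(\hh_g/h_n)^s+(q_g^\circ)^{-s/(s+1)}$. Then $\int_0^\tau|\xi_n(t)|\,\dd t\to0$ in $L^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma::bandwidth}(a), $\norm{\xi_n(t)}_4\lesssim q_g^\circ(t)^{-s/(s+1)}$. Uniform integrability gives $\norm{\xi_n(t)}_2\to0$ for almost all $t$, and dominated convergence gives $\int_0^\tau\norm{\xi_n(t)}_2\,\dd t\to0$. Now apply Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lemma::bias}{\sc (Bias)}
Assume \eqref{eq::integrability}, and let $\psi\in\Kcal$ have $m_\psi=\iota e_0$ with $\iota\in\{0,1\}$. Then
\[
\widehat A_g^\psi(t)-\iota A_g(t)=M_{g,n}^\psi(t)+\int_0^t\int_0^1\psi(v)\rho_g(u,h_g^\circ(u)v)\,\dd v\,\dd u+h_n^s\,{\rm rem}_n(t),
\]
where $\sup_{t\leq\tau}|{\rm rem}_n(t)|\to0$ in $L^2$.
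\end{lemma}
\begin{proof}
The moment identity for the weights gives $\sum_iw_{g,i}^\psi r_p(D_i)^\tr\beta_g(u)=\iota J_g\alpha_g(u,0)$. Hence ${\rm rem}_n(t)=\int_0^t\xi_n\,\dd u$, with
\[
h_n^s\xi_n(u)=\sum_iw_{g,i}^\psi\rho_g(u,D_i)-\int_0^1\psi(v)\rho_g(u,h_g^\circ v)\,\dd v-\iota(1-J_g)\alpha_g(u,0).
\]
The bound required in Lemma~\ref{lemma::integrate} follows from \eqref{eq::class}, \eqref{eq::weights} and $1-J_g\leq\hh_g^s$. Fix $u$ as in Lemma~\ref{lemma::bandwidth}(b). The last term vanishes with probability tending to one. Replacing $w$ by $\bar w$ changes the sum by at most $L\max(\hh_g,h_g^\circ)^s\sum_i|w_{g,i}^\psi-\bar w_{g,i}^\psi|=o_p(h_n^s)$. The new sum has independent terms and variance $O(h_n^{2s}/(nh_n))$. By Assumption~\ref{assumption::risk}, its mean differs from the integral by $o(h_n^s)$. Thus $\xi_n(u)\to_p0$, and Lemma~\ref{lemma::integrate} applies.
\end{proof}

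\subsection{Limiting normality on the whole interval}\label{subsec::clt}
Weak convergence, denoted $\Rightarrow$, is in the space of c\`adl\`ag functions on the closed interval $[0,\tau]$.

\begin{theorem}\label{theorem::clt}{\sc (clt)}
Assume \eqref{eq::integrability}. Then, jointly for $g=0,1$ and for finitely many $\psi\in\Kcal$,
\[
(nh_n)^{1/2}M_{g,n}^\psi\Rightarrow M_g^\psi .
\]
The limits are continuous mean zero Gaussian martingales, those with $g=0$ are independent of those with $g=1$, and
\[
\langle M_g^\psi,M_g^{\psi'}\rangle_t=V_g(t)\int_0^1\psi(v)\psi'(v)\,\dd v,\quad\text{for $\psi,\psi'\in\Kcal$}.
\]
The second moments converge as well.
\end{theorem}
\begin{proof}
We use Rebolledo's theorem \citep[Theorem~II.5.1]{ABGK93}. It states that if the predictable covariations of a sequence of locally square integrable martingales converge in probability to continuous nonrandom functions, and the Lindeberg condition holds, then the sequence converges weakly to the corresponding continuous Gaussian martingale. The optional covariations then have the same limits.

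Martingales from different sides involve different units and are orthogonal. On side $g$, the normalised predictable covariation has density $nh_n\sum_iw_{g,i}^\psi w_{g,i}^{\psi'}\alpha_g(t,D_i)$. Fix $t$ as in Lemma~\ref{lemma::bandwidth}(b). The weights $w$ and $\bar w$ are $O_p(1/(nh_n))$ uniformly in $i$, so replacing $w$ by $\bar w$ changes the density by $o_p(1)$. By \eqref{eq::continuity}, so does replacing $\alpha_g(t,D_i)$ by $\alpha_g^\circ(t)$. Chebyshev's inequality and Assumption~\ref{assumption::risk} now give
\[
nh_n\sum_iw_{g,i}^\psi w_{g,i}^{\psi'}\alpha_g(t,D_i)-\frac{\alpha_g^\circ(t)}{q_g^\circ(t)\eta_g(t)}\int_0^1\psi\psi'\,\dd v\overset{p}\to0 .
\]
By \eqref{eq::weights}, Lemma~\ref{lemma::integrate} applies to this difference. The predictable covariations therefore converge in $L^2$, uniformly on $[0,\tau]$. This also proves the claim about second moments.

For the Lindeberg condition, let $\eps>0$ and take
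\[
\xi_n(t)=nh_n\sum_i(w_{g,i}^\psi)^2\alpha_g(t,D_i)\,I\{(nh_n)^{1/2}|w_{g,i}^\psi|>\eps\}.
\]
For almost all $t$, $(nh_n)^{1/2}\max_i|w_{g,i}^\psi|=O_p((nh_n)^{-1/2})$, so $\xi_n(t)=0$ with probability tending to one. By \eqref{eq::weights} and Lemma~\ref{lemma::integrate}, $\int_0^\tau\xi_n\,\dd t\to_p0$.
\end{proof}

\begin{corollary}\label{corollary::estimator}
Assume \eqref{eq::integrability} and $nh_n^{2s+1}\to c\in[0,\infty)$. If $c>0$, assume also that the hazards do not change with $n$ and that $\rho_g(t,x)/x^s\to\rho_g^\circ(t)$ as $x\downarrow0$. Then, jointly for $g=0,1$,
\[
(nh_n)^{1/2}(\widehat A_g-A_g)\Rightarrow M_g^{\psi_K}+c^{1/2}\int_0^1\psi_K(v)v^s\,\dd v\int_0^{\cdot}\rho_g^\circ(u)\eta_g(u)^s\,\dd u .
\]
\end{corollary}
\begin{proof}
Divided by $h_n^s$, the integrand of the double integral in Lemma~\ref{lemma::bias} is bounded by a multiple of $\eta_g(u)^s$. Apply dominated convergence and Theorem~\ref{theorem::clt}.
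\end{proof}

Taking the difference gives the limit of $\widehat\Theta$. The delta method gives those for the difference $e^{-A_1}-e^{-A_0}$ of the survival functions, and for its integral, the difference in restricted mean lifetime.

\begin{remark}
If $q_g^\circ$ is bounded away from zero, then \eqref{eq::integrability} is automatic, and $h_n\to0$, $nh_n\to\infty$ are the only conditions on $h_n$. One may then take $a_g=q_g^\circ$, so that $\eta_g\equiv1$. With $\psi=Kr_p^\tr\Gamma_p^{-1}e_\nu$ for $\nu=0,\ldots,p$, the limit in Theorem~\ref{theorem::clt} is that of Theorem~3.3 in \citet{stoltenberg2022}.
\end{remark}

\subsection{Confidence bands and the working hazard}\label{subsec::variance}
Define a variance estimator and a bound on the bias by
\[
\widehat V=\sum_{g,i}\int_0^\tau w_{g,i}^2\,\dd N_i,\qquad\widehat{\mathfrak B}(t)=\sum_g\int_0^t\Big\{L\sum_i|w_{g,i}|D_i^s+B(1-J_g)\Big\}\dd u .
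\]

\begin{corollary}\label{corollary::band}
Assume \eqref{eq::integrability} and $V_0(\tau)+V_1(\tau)>0$, and let $W$ be a standard Brownian motion. For every $z>0$,
\[
\liminf_{n\to\infty}\pr\big\{|\widehat\Theta(t)-\Theta(t)|\leq\widehat{\mathfrak B}(t)+z\widehat V^{1/2}\text{ for all }t\leq\tau\big\}\geq\pr\big\{\sup_{u\leq1}|W(u)|\leq z\big\}.
\]
If $h_n\asymp n^{-1/(2s+1)}$, the width of the band is $O_p(n^{-s/(2s+1)})$.
\end{corollary}
\begin{proof}
As in the proof of Lemma~\ref{lemma::bias}, $\widehat\Theta(t)-\Theta(t)$ differs from $M_{1,n}^{\psi_K}(t)-M_{0,n}^{\psi_K}(t)$ by at most $\widehat{\mathfrak B}(t)$. After normalisation, this martingale converges to a time-changed Brownian motion, and its optional variation $nh_n\widehat V$ converges to the variance at $\tau$. This proves the first claim. The second follows from $\widehat{\mathfrak B}(\tau)\lesssim\sum_g\int_0^\tau\hh_g^s\,\dd u$ and Lemma~\ref{lemma::bandwidth}(a).
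\end{proof}

The best working hazard turns out to be $\alpha_g^\circ$, and it can be estimated from the past. Let $b=n^{-1/3}$. Count the events during $[t-b,t)$ among the units with $X_i=g$ and $D_i\leq b$, and divide by the exposure $\int_{(t-b)_+}^tR_g(u,b)\,\dd u$, with $0/0=0$. Let $\widehat a_{g,n}(t)$ be the point of $[a_{\min},a_{\max}]$ closest to this ratio. It is a predictable process.

\begin{lemma}\label{lemma::working}
If $a_{\min}\leq\alpha_g^\circ\leq a_{\max}$, then $\widehat a_{g,n}(t)\to_p\alpha_g^\circ(t)$ for almost all $t$.
\end{lemma}
\begin{proof} See Appendix~\ref{app::working}. \end{proof}

\subsection{Efficiency and necessity}\label{subsec::efficiency}
Fix $t$, and put $P=\sum_g\int_0^t\eta_g^s\,\dd u$ and $V=V_0(t)+V_1(t)$. By Lemma~\ref{lemma::bias} and Theorem~\ref{theorem::clt}, the leading bias of $\widehat\Theta(t)$, maximised over the remainders in \eqref{eq::class}, is $Lh_n^sP\int|\psi_K|v^s\,\dd v$, and the leading variance is $V\int\psi_K^2\,\dd v/(nh_n)$. With the best $h_n$, the resulting mean squared error is $(LPV^s/n^s)^{2/(2s+1)}$ times a factor depending only on $K$ and $s$. For positive hazards, H\"older's inequality gives
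\[
PV^s\geq\Ical(t)^{s+1},
\]
with equality if and only if $a_g/\alpha_g^\circ$ is almost everywhere equal to one constant on both sides. The working hazard of Lemma~\ref{lemma::working} attains equality. A fixed bandwidth, which corresponds to $\eta_g\equiv1$, does so only if $\alpha_g^\circ/q_g^\circ$ is constant. There is thus a gain also where positivity holds.

To compare with all estimators, we introduce a Gaussian problem involving neither time nor censoring. Let $\Zcal$ be the set of measurable functions $\zeta=r_p^\tr\beta+\rho$ on $[0,\infty)$ with $\beta\in\real^{p+1}$ and $|\rho(v)|\leq v^s$. Let $\rfrak_s$ be the minimax mean squared error over $\Zcal$ for estimating $\zeta(0)$ from
\begin{equation}\label{eq::white}
\dd\YY(v)=\zeta(v)\,\dd v+\dd W(v),\qquad v\geq0 .
\end{equation}
This constant depends on $s$ alone. A kernel estimator shows that it is finite, and a two-point comparison that it is positive.

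\begin{theorem}\label{theorem::minimax}{\sc (Exact risk)}
Fix the distribution of $(Z,C)$, and let the lifetime be independent of $C$ given $Z$. Let $\alpha_0^\circ,\alpha_1^\circ$ take values in a compact subset of $(0,B)$, and suppose that Assumption~\ref{assumption::risk} holds when $\alpha_g(t,x)\equiv\alpha_g^\circ(t)$. Let $\Acal_n$ consist of the members of $\Acal$ with $\sup_{g,t}|\alpha_g(t,0)-\alpha_g^\circ(t)|\leq\omega_n$, where $\omega_n\to0$ and $n^{s/(2s+1)}\omega_n\to\infty$. The infima below are over all estimators.
\begin{itemize}
\item[{\rm(a)}] For each $t\in(0,\tau]$, whether $\Ical(t)$ is finite or not,
\[
\lim_{n\to\infty}n^{2s/(2s+1)}\inf_{\widetilde\Theta}\sup_{\Acal_n}\E\,\{\widetilde\Theta-\Theta(t)\}^2=\rfrak_s\,\{L\,\Ical(t)^{s+1}\}^{2/(2s+1)} .
\]
\item[{\rm(b)}] If \eqref{eq::integrability} fails, then for every $c>0$,
\[
\liminf_{n\to\infty}\inf_{\widetilde\Theta}\sup_{\Acal_n}\pr\big\{n^{s/(2s+1)}|\widetilde\Theta-\Theta(\tau)|>c\big\}\geq\tfrac12 .
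\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app::minimax}. \end{proof}

Part (a) rests on the following observation. When $a_g=\alpha_g^\circ$, the bias density $\eta_g^s$ and the variance density $\alpha_g^\circ/(q_g^\circ\eta_g)$ coincide. All times, and both sides of the cut-off, can then be pooled into one copy of \eqref{eq::white} without increasing the minimax risk. The estimators that approach the bound are functions of finitely many $\widehat\Theta^\psi(t)$. With the working hazard $\widehat a_{g,n}$, they depend on the unknown distribution only through the number $\Ical(t)$, which sets the scale of $h_n$.

\subsection{Arbitrary design and censoring distributions}\label{subsec::arbitrary}
We now drop Assumptions~\ref{assumption::risk}--\ref{assumption::tuning} and \eqref{eq::integrability}. The forcing variable may be discrete, and $C$ may be a function of $Z$, as it is when $Z$ is a date of entry and the study closes on a given day.

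Let $\Bcal$ be the compact convex set of $\beta=(\beta_0,\ldots,\beta_p)^\tr$ such that $|r_p(x)^\tr\beta|\leq B+Lx^s$ on $[0,1]$. For a finite measure $\mu$ on $[0,1]$ and $\eps>0$, define
\[
d_\beta(x)={\rm sign}\{r_p(x)^\tr\beta\}\,\big(|r_p(x)^\tr\beta|-Lx^s\big)_+,\qquad\Phi(\mu,\eps)=\max_{\beta\in\Bcal}\Big\{\beta_0-\eps\int d_\beta^2\,\dd\mu\Big\}.
\]
This is a concave maximisation in $p+1$ variables. Let $d_{\mu,\eps}$ be $d_\beta$ at the lexicographically smallest maximiser, which is a measurable choice. The value $\Phi$ lies in $(0,B]$, and is continuous and nonincreasing in $\eps$.

Put $\mu_{g,t}(\dd x)=\pr(X=g,D\in\dd x,C\geq t)$ on $[0,1]$, and let $\widehat\mu_{g,t}$ have a unit mass at $D_i$ for each $i$ with $Y_{g,i}(t)=1$. For $t>0$, define $\eps_n(t)$ and $\widehat\eps(t)$ as the unique positive roots of
\begin{equation}\label{eq::roots}
\eps=\sum_g\int_0^t\Phi(n\mu_{g,u},\eps)\,\dd u\qquad\text{and}\qquad\eps=\sum_g\int_0^t\Phi(\widehat\mu_{g,u},\eps)\,\dd u,
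\end{equation}
respectively. The process $\widehat\eps$ is predictable and nondecreasing. Our second estimator is
\[
\check\Theta(t)=\sum_i\int_0^t(\check w_{1,i}-\check w_{0,i})\,\dd N_i,\qquad\check w_{g,i}(u)=2\,\widehat\eps(u)\,Y_{g,i}(u)\,d_{\widehat\mu_{g,u},\widehat\eps(u)}(D_i).
\]
It uses $s$, $L$ and $B$, and has no other tuning parameter.

\begin{theorem}\label{theorem::finite}{\sc (Finite samples)}
Let the lifetime be independent of $C$ given $Z$. There are $c_1,c_2>0$, depending only on $s,L,B,\tau$, such that for every distribution of $(Z,C)$, every $n\geq1$ and every $t\in(0,\tau]$,
\[
c_1\eps_n(t)^2\leq\inf_{\widetilde\Theta}\sup_\Acal\E\,\{\widetilde\Theta-\Theta(t)\}^2\leq\sup_\Acal\E\sup_{u\leq t}\{\check\Theta(u)-\Theta(u)\}^2\leq c_2\eps_n(t)^2 .
\]
The infimum includes estimators that know the distribution of $(Z,C)$.
\end{theorem}

\begin{corollary}\label{corollary::rates}
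Suppose that $\mu_{g,t}(\dd x)$ lies between two positive constant multiples of $(\tau-t)^\gamma\,\dd x$ for $t<\tau$, where $\gamma\geq0$. Then the minimax rate on $[0,\tau]$ is
\[
\eps_n(\tau)\asymp\begin{cases}n^{-s/(2s+1)},&\gamma<1+1/s,\\ n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)},&\gamma=1+1/s,\\ n^{-1/(\gamma+1)},&\gamma>1+1/s.\end{cases}
\]
\end{corollary}
\begin{proof} Both results are proved in Appendix~\ref{app::finite}. \end{proof}

Bounds of a similar kind, for uncensored regression functionals without overlap, are given by \citet{mou2023}. In our problem the design changes with time and is itself determined by the outcomes, so the tuning has to be predictable.

\begin{remark}\label{remark::fixed}
Let $p=1$ and $s=2$, let $Z$ be uniform on $[z_0-1,z_0+1]$, and let $C$ be independent of $Z$ with $\pr(C\geq t)=(1-t/\tau)^\gamma$. Consider Stoltenberg's estimator with any bandwidth $h\to0$, $nh\to\infty$. It ignores the units with $D>h$, so the lower bound in Theorem~\ref{theorem::finite} applies to it with these units censored at time zero. For that distribution, constant polynomials give $\Phi(n\mu_{g,t},\eps)\gtrsim\min[1,\{\eps nh(\tau-t)^\gamma\}^{-1}]$. The largest root mean squared error is therefore at least of order $\{\log(nh)/(nh)\}^{1/2}$ if $\gamma=1$, and $(nh)^{-1/(\gamma+1)}$ if $\gamma>1$.

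On the other hand, if $\alpha_0=B/2$ and $\alpha_1=B/2+cx^2$ with $c>0$ small, the bias at time $\tau/2$ is of exact order $h^2$ \citep[Lemma~3.1]{stoltenberg2022}. Whatever the choice of $h$, the worst-case uniform error is thus at least of order $(\log n/n)^{2/5}$ if $\gamma=1$, and $n^{-2/(2\gamma+3)}$ if $\gamma>1$. For $\gamma=5/4$ this is $n^{-4/11}$ against our $n^{-2/5}$, and for $\gamma=2$ it is $n^{-2/7}$ against our $n^{-1/3}$.
\end{remark}

\section{Concluding remarks}
A cumulative hazard is built from many instantaneous regressions, each with its own risk set, and there is no reason for them to share a bandwidth. Once they do not, the integral of $\alpha_g^\circ/q_g^\circ$ is replaced by the integral of its power $s/(s+1)$. Finiteness of the latter decides whether the usual rate can be had, and its value determines the minimax risk.

Some matters are left open. The smoothness $s$ is taken as known, and the bands and the optimal estimators also use bounds on the class. We have no closed form for $\rfrak_s$, although by \citet{donoho1994} it is at least four fifths of the minimax risk of affine estimators in \eqref{eq::white}. When \eqref{eq::integrability} fails we give rates, but no limit distribution. Fuzzy designs, and adjustment for further covariates as in \citet{schuessler2026}, are not treated.

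\appendix
\section{The bandwidth and the working hazard}
The index $g$ is omitted in this appendix.

\subsection{Proof of Lemma~\ref{lemma::bandwidth}}\label{app::bandwidth}
(a) Choose $x_1\in(0,1)$ and $n_0$ such that $q(t,x)/q^\circ(t)\in[0.9,1.1]$ for $0<x\leq x_1$, $t<\tau$ and $n\geq n_0$. Since $\int_0^{x_1}q(t,x)\,\dd x\leq1$, the function $q^\circ$ is bounded. Put
\[
h^*=h_n\{2a_{\max}/q^\circ(t)\}^{1/(s+1)} .
\]
After increasing $n_0$, we have $h^*\geq1/n$ for all $t$.

Let $h\in[h^*,x_1]$ be a grid point and put $m=nhq^\circ(t)$. Then $\E R(t,h)\in[0.9m,1.1m]$ and $\E G(t,h)\succeq0.9m\Gamma_p$. Both $R(t,h)$ and the entries of $G(t,h)$ are sums of independent bounded variables, with variance $\lesssim m$. The matrix $\Gamma_p$ is positive definite, so Bernstein's inequality gives a $c>0$ such that
\[
m/2\leq R(t,h)\leq3m/2\qquad\text{and}\qquad G(t,h)\succeq\tfrac34m\Gamma_p
\]
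outside an event of probability $\lesssim e^{-cm}$. These inequalities and $h\geq h^*$ imply \eqref{eq::admissible}.

Next, $nh^*q^\circ(t)$ is bounded away from zero. If $q^\circ$ is bounded away from zero, this follows from $nh_n\to\infty$. Otherwise it follows from $nh^*q^\circ(t)=2a_{\max}nh_n^{s+1}/(h^*)^s\geq2a_{\max}$, since $h^*\leq x_1<1$. With a new $c$ we conclude that
\begin{equation}\label{eq::tail}
\pr\{\hh(t)>h\}\lesssim\exp(-ch/h^*)
\end{equation}
for grid points in $[h^*,x_1]$.

The bound extends to all $h>0$ after a change of constants. It is trivial if $h\geq1$ or $x_1h<2h^*$. In the remaining case, apply it to the largest grid point not exceeding $x_1h$, which is at least $x_1h/2\geq h^*$. Integrating \eqref{eq::tail} gives $\E\,\hh(t)^k\lesssim(h^*)^k$.

(b) Fix $t<\tau$ such that $a_n(t)\to_pa(t)$. By Chebyshev's inequality, $R(t,yh_n)/(nh_nq^\circ)\to_py$ for each $y\geq0$. By monotonicity, the convergence is locally uniform in $y$. Any $\phi\in\Kcal$ can be squeezed between two step functions with nearly equal integrals, and hence
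\begin{equation}\label{eq::lln}
\frac1{nhq^\circ(t)}\sum_iY_{g,i}(t)\phi(D_i/h)\overset{p}\to\int_0^1\phi\,\dd v,
\end{equation}
uniformly for $h/h_n$ in any compact subset of $(0,\infty)$. The second condition in \eqref{eq::admissible} therefore holds for all such $h$ with probability tending to one.

The function $h^sR(t,h)/(nh_n^{s+1})$ is nondecreasing in $h$. At $h=yh_n$ it converges to $q^\circ y^{s+1}$, which crosses $a(t)$ at $y=\eta(t)$. Since the mesh of the grid is $o(h_n)$, the first three claims follow.

By \eqref{eq::lln}, $\widehat m_\psi\to_pm_\psi$, so the absolute values of the correction terms in $w_i^\psi$ sum to $o_p(1)$. It remains to see that
\[
(nh_n)^{-1}\sum_iY_{g,i}|\psi(D_i/\hh)-\psi(D_i/h^\circ)|\overset{p}\to0 .
\]
For $\eps>0$, the terms with $D_i/h^\circ\in[\eps,1-\eps]$ contribute $o_p(1)$, by uniform continuity of $\psi$ on compact subsets of $(0,1)$. Those with $D_i/h^\circ>1+\eps$ vanish with probability tending to one. The others contribute at most a constant times $\eps+o_p(1)$. Let $\eps\downarrow0$. \qed

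\subsection{Proof of Lemma~\ref{lemma::working}}\label{app::working}
Let $t\in(0,\tau)$ be a Lebesgue point of $\alpha^\circ$. For $u\leq t$ we have $R(t,b)\leq R(u,b)\leq R(0,b)$, and both bounds, divided by $nb$, have positive limits in probability. The number of events equals its compensator plus a martingale increment of variance $O(nb^2)$. Divided by the exposure, this increment is $O_p((nb^2)^{-1/2})=o_p(1)$. By \eqref{eq::continuity} and Assumption~\ref{assumption::hazard}, the compensator divided by the exposure differs from $\alpha^\circ(t)$ by at most
\[
\frac{R(0,b)}{R(t,b)}\,\frac1b\int_{t-b}^t|\alpha^\circ(u)-\alpha^\circ(t)|\,\dd u+o(1),
\]
which tends to zero in probability. \qed

\section{Proof of Theorem~\ref{theorem::minimax}}\label{app::minimax}
We first reduce the problem \eqref{eq::white} to finitely many statistics, and to finitely many signals. The use of a widening uniform prior goes back to \citet{girshick1951}. Write $\YY(\psi)=\int\psi\,\dd\YY$ and $W(\psi)=\int\psi\,\dd W$. Let $\mathcal P$ be the set of $\rho$ with $|\rho(v)|\leq v^s$, with the weak-$*$ topology of $L^\infty$ for $\rho(v)/v^s$. It is compact and metrisable.

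\begin{lemma}\label{lemma::white}
Let $\eps>0$.
\begin{itemize}
\item[{\rm(a)}] There are continuous, compactly supported $\psi_0,\ldots,\psi_k$ on $[0,\infty)$, with $\int\psi_0r_p\,\dd v=e_0$ and $\int\psi_jr_p\,\dd v=0$ for $j\geq1$, and a bounded continuous $\varphi$, such that the estimator $\YY(\psi_0)-\varphi(\YY(\psi_1),\ldots,\YY(\psi_k))$ has risk at most $\rfrak_s+\eps$ on $\Zcal$.
\item[{\rm(b)}] There is a prior on finitely many bounded, compactly supported members of $\Zcal$ whose Bayes risk is at least $\rfrak_s-\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix continuous, compactly supported $\chi_0,\ldots,\chi_p$ with $\int\chi_\nu r_p\,\dd v=e_\nu$, and let $\psi_0=\chi_0$. Take continuous, compactly supported $\phi_1,\phi_2,\ldots$ such that, for each integer $\kappa$, those supported in $[0,\kappa]$ are dense in $L^2[0,\kappa]$. Put $\psi_j=\phi_j-\sum_\nu\chi_\nu\int\phi_jv^\nu\,\dd v$. The path $\YY$ is determined, up to null sets, by
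\[
(\YY(\chi_0),\ldots,\YY(\chi_p))^\tr=\beta+\xi\qquad\text{and}\qquad S=(\YY(\psi_j))_{j\geq1},
\]
and the law of $(\xi,S)$ depends on $\rho$ only.

Let $\varphi$ range over the vector space of bounded continuous functions of finitely many coordinates of $S$. The estimator in (a) has risk $\E_\rho\{\xi_0-\varphi(S)\}^2$, which is convex in $\varphi$ and continuous on $\mathcal P$. Let $\rfrak^*\geq\rfrak_s$ be the infimum over $\varphi$ of the maximal risk. We construct priors of the kind in (b) with Bayes risk at least $\rfrak^*-\eps$. As no Bayes risk exceeds $\rfrak_s$, this proves both parts.

By the minimax theorem of \citet{fan1953}, maximum and infimum may be interchanged for a function that is continuous and affine on a compact convex set in one argument, and convex in the other. Hence there is a probability measure $\pi$ on $\mathcal P$ with $\E_\pi\{\xi_0-\varphi(S)\}^2\geq\rfrak^*$ for all $\varphi$. These $\varphi(S)$ are dense in $L^2(\sigma(S))$, so $\E_\pi\var_\pi(\xi_0\mid S)\geq\rfrak^*$.

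Let $\rho\sim\pi$ and, independently, $\beta=b\,\Upsilon$ with $\Upsilon$ uniform on $[-1,1]^{p+1}$. The posterior law of $\xi$ is its conditional law given $S$, restricted to the box
\[
\beta+\xi+[-b,b]^{p+1}=\xi+b(\Upsilon+[-1,1]^{p+1})
\]
and normalised. This box increases almost surely to $\real^{p+1}$ as $b\to\infty$. The posterior variance of $\beta_0$ equals that of $\xi_0$, and so it tends to $\var_\pi(\xi_0\mid S)$. By Fatou's lemma, we can fix $b$ such that the Bayes risk is at least $\rfrak^*-\eps/2$.

Since $s>p$, there is a $\kappa$ such that $|r_p(v)^\tr\beta|\leq v^s$ for $v\geq\kappa$ and $\beta\in[-b,b]^{p+1}$. Then $\zeta I_{[0,\kappa]}$ belongs to $\Zcal$ and has the same value at zero. Observations from this truncated signal can be simulated from the original ones, so truncation does not reduce the Bayes risk.

Finally, $(\zeta(0),\zeta I_{[0,\kappa]})$ is a random element of the separable space $[-b,b]\times L^2[0,\kappa]$. It is therefore a limit in probability of random elements that take finitely many of its possible values. Estimators may be confined to $[-b,b]$, and the total variation distance between two laws in \eqref{eq::white} is at most the $L^2$ distance between the signals. A close enough approximation thus changes the Bayes risk by less than $\eps/2$.
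\end{proof}

For $t>0$ with $\Ical(t)<\infty$, define
\[
h_*=\{nL^2\Ical(t)\}^{-1/(2s+1)},\qquad\sigma_n(t)=Lh_*^s\Ical(t)=\Big\{\frac{\Ical(t)}{nh_*}\Big\}^{1/2}=\Big\{\frac{L\,\Ical(t)^{s+1}}{n^s}\Big\}^{1/(2s+1)}.
\]
In the rest of this appendix $a_g=\alpha_g^\circ$, so that $\sum_g\int_0^t\eta_g^s\,\dd u=V_0(t)+V_1(t)=\Ical(t)$.

\medskip\noindent{\it Upper bound.} Suppose that $\Ical(t)<\infty$, and take any sequence of hazards in $\Acal_n$. Their at-risk densities are obtained from those for $\alpha_g^\circ$ by multiplying with $\exp[-\int_0^{\cdot}\{\alpha_g(u,x)-\alpha_g^\circ(u)\}\,\dd u]$. By \eqref{eq::continuity}, Assumptions~\ref{assumption::hazard} and~\ref{assumption::risk} hold along the sequence. Since $\alpha_g^\circ$ is bounded away from zero, \eqref{eq::integrability} holds with $t$ in place of $\tau$.

Take $\psi_j$ and $\varphi$ from Lemma~\ref{lemma::white}(a), with supports in $[0,\kappa]$. Put $h_n=\kappa h_*$ and $\widetilde\psi_j(v)=\kappa\psi_j(\kappa v)\in\Kcal$, and write $\widehat\Theta_j=\widehat\Theta^{\widetilde\psi_j}(t)$ and $\sigma_n=\sigma_n(t)$. Lemma~\ref{lemma::bias} and a change of variable give
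\[
\frac{\widehat\Theta_j-I\{j=0\}\Theta(t)}{\sigma_n}=\int\psi_j\bar\rho_n\,\dd v+W_{n,j}+o_{L^2}(1),
\]
where $W_{n,j}=\{M_{1,n}^{\widetilde\psi_j}(t)-M_{0,n}^{\widetilde\psi_j}(t)\}/\sigma_n$ and
\[
\bar\rho_n(v)=\frac1{\sigma_n}\sum_g(2g-1)\int_0^t\rho_g(u,h_*\eta_g(u)v)\,\dd u .
\]
Here $|\bar\rho_n(v)|\leq Lh_*^s\Ical(t)v^s/\sigma_n=v^s$, so $\bar\rho_n\in\mathcal P$. Also $\int\widetilde\psi_j\widetilde\psi_l\,\dd v=\kappa\int\psi_j\psi_l\,\dd v$ and $nh_n\sigma_n^2=\kappa\Ical(t)$. By Theorem~\ref{theorem::clt}, $(W_{n,j})_j$ converges in distribution to $(W(\psi_j))_j$. The second moments converge, so the $W_{n,j}^2$ are uniformly integrable.

Consider the estimator
\[
\widehat\Theta_0-\sigma_n\,\varphi(\widehat\Theta_1/\sigma_n,\ldots,\widehat\Theta_k/\sigma_n).
\]
Every subsequence has a further subsequence along which $\bar\rho_n$ converges to some $\rho\in\mathcal P$. Along it, the mean squared error divided by $\sigma_n^2$ tends to the risk at $\rho$ of the rule in Lemma~\ref{lemma::white}(a), which is at most $\rfrak_s+\eps$. The sequence of hazards and $\eps$ were arbitrary, and the upper bound in (a) follows.

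\medskip\noindent{\it Lower bound.} Take $0<t'\leq t$ with $t'<\tau$, and compute $h_*$ at $t'$. The function $q_g^\circ$ is positive and nonincreasing, so $\eta_g$ is bounded on $[0,t']$. For a bounded, compactly supported $\zeta\in\Zcal$, consider the hazards $\alpha_g^\circ(u)+\Delta_g^\zeta(u,x)$, with
\[
\Delta_g^\zeta(u,x)=(2g-1)L\{h_*\eta_g(u)\}^s\,\zeta\Big(\frac{x}{h_*\eta_g(u)}\Big)I\{u\leq t'\}.
\]
They satisfy \eqref{eq::class}, and $\sup|\Delta_g^\zeta|=O(n^{-s/(2s+1)})$, so they belong to $\Acal_n$ for large $n$. They shift $\Theta(t)$ by $\sigma_n(t')\zeta(0)$. Since $\eta_g^{s+1}q_g^\circ=\alpha_g^\circ$ and $nL^2h_*^{2s+1}\Ical(t')=1$, Assumption~\ref{assumption::risk} gives, for two such signals,
\begin{equation}\label{eq::information}
n\sum_g\int_0^{t'}\int\frac{\Delta_g^{\zeta_1}\Delta_g^{\zeta_2}}{\alpha_g^\circ}\,q_g\,\dd x\,\dd u\to\int\zeta_1\zeta_2\,\dd v .
\end{equation}
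Here $q_g$, and the martingales below, refer to $\zeta=0$. With $\Delta$ and $\alpha^\circ$ evaluated for unit $i$, the log-likelihood ratio against $\zeta=0$ is
\[
\ell_n(\zeta)=\sum_i\int\log(1+\Delta/\alpha^\circ)\,\dd M_i+\sum_i\int Y_i\{\alpha^\circ\log(1+\Delta/\alpha^\circ)-\Delta\}\,\dd u .
\]
Each sum has independent terms that tend to zero uniformly. By a Taylor expansion, \eqref{eq::information} and the Lindeberg theorem, $\ell_n(\zeta)\to_dW(\zeta)-\frac12\int\zeta^2\,\dd v$, jointly for finitely many $\zeta$. These are the log-likelihood ratios of \eqref{eq::white}.

For the prior $(\pi_\zeta)$ of Lemma~\ref{lemma::white}(b), the Bayes risk divided by $\sigma_n(t')^2$ is
\[
\E\min_{y\in\real}\sum_\zeta\pi_\zeta\,e^{\ell_n(\zeta)}\{y-\zeta(0)\}^2 .
\]
The minimum is a nonnegative continuous function of the $\ell_n(\zeta)$. The lower limit of this expectation is therefore at least the Bayes risk in \eqref{eq::white}, and so at least $\rfrak_s-\eps$. Letting $\eps\downarrow0$ and $t'\uparrow t$ completes the proof of (a).

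For (b), note that $\Ical(\tau)=\infty$. Let $\zeta$ be a small positive multiple of a smooth, compactly supported function that equals one near zero. Then $\zeta\in\Zcal$. Choose $t'<\tau$ such that $\sigma_n(t')\zeta(0)>2cn^{-s/(2s+1)}$. For any estimator, the probabilities in (b) under the signals $0$ and $\zeta$ sum to at least $\E\min(1,e^{\ell_n(\zeta)})$. The limit of this expectation is arbitrarily close to one when the multiple is small enough. \qed

\section{Proofs of Theorem~\ref{theorem::finite} and Corollary~\ref{corollary::rates}}\label{app::finite}
In the proof of the theorem, the constants in $\lesssim$ depend only on $s,L,B,\tau$. Let $\Dcal$ be the set of measurable $d\colon[0,1]\to[-B,B]$ such that $|d(x)-r_p(x)^\tr\beta|\leq Lx^s$ for some $\beta$. This set is convex and symmetric, and it contains every $\alpha_g(t,\cdot)$. For such a $d$ we have $\beta\in\Bcal$, $d(0)=\beta_0$ and $|d|\geq|d_\beta|$. Conversely, $d_\beta\in\Dcal$ for $\beta\in\Bcal$. Hence
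\[
\Phi(\mu,\eps)=\max_{d\in\Dcal}\Big\{d(0)-\eps\int d^2\,\dd\mu\Big\}.
\]
Replacing $d$ by $cd$ shows that
\begin{equation}\label{eq::scaling}
\Phi(c\mu,\eps)=\Phi(\mu,c\eps)\leq\Phi(\mu,\eps)/c,\quad\text{for $0<c\leq1$}.
\end{equation}
For bounded $w$, let $\bfrak(w,\mu)=\sup_{d\in\Dcal}|d(0)-\int wd\,\dd\mu|$.

\begin{lemma}\label{lemma::duality}
For every bounded $w$, $\Phi(\mu,\eps)\leq\bfrak(w,\mu)+(4\eps)^{-1}\int w^2\,\dd\mu$. Equality holds for $w=2\eps d_{\mu,\eps}$.
\end{lemma}
\begin{proof}
The inequality follows from $-\eps d^2\leq-wd+w^2/(4\eps)$. Let $d^*=d_{\mu,\eps}$ and $w=2\eps d^*$. Differentiating the objective along the segment from $d^*$ to any $d\in\Dcal$ gives
\[
d(0)-\int wd\,\dd\mu\leq d^*(0)-2\eps\int(d^*)^2\,\dd\mu .
\]
By symmetry of $\Dcal$, the right side bounds $\bfrak(w,\mu)$. Now add $(4\eps)^{-1}\int w^2\,\dd\mu=\eps\int(d^*)^2\,\dd\mu$.
\end{proof}

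The next lemma bounds the empirical optimum by inserting population weights, a device also used by \citet{hirshberg2021}.

\begin{lemma}\label{lemma::empirical}
For all hazards in $\Acal$, all $u\leq\tau$ and all $\eps>0$, $\norm{\Phi(\widehat\mu_{g,u},\eps)}_2\lesssim\Phi(n\mu_{g,u},\eps)+\eps$.
\end{lemma}
\begin{proof}
Write $\widehat\mu=\widehat\mu_{g,u}$, $\nu=\E\,\widehat\mu$ and $F=\Phi(\nu,\eps)$. Since $\nu\geq e^{-B\tau}n\mu_{g,u}$, \eqref{eq::scaling} gives $F\lesssim\Phi(n\mu_{g,u},\eps)$. Let $w=2\eps d_{\nu,\eps}$ and $\sigma^2=\int w^2\,\dd\nu$. Then $|w|\leq2\eps B$. By Lemma~\ref{lemma::duality}, $\bfrak(w,\nu)\leq F$ and $\sigma^2\leq4\eps F$, whence $\sigma\leq F+\eps$. The function $\min(L,B)x^s\,{\rm sign}\,w(x)$ belongs to $\Dcal$, so $\int|w|x^s\,\dd\nu\lesssim F$.

Split each $d\in\Dcal$ into its polynomial part and its remainder. Since $\Bcal$ is bounded, Lemma~\ref{lemma::duality} gives
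\[
\Phi(\widehat\mu,\eps)\lesssim\bfrak(w,\nu)+\Big\lVert\int wr_p\,\dd(\widehat\mu-\nu)\Big\rVert+\int|w|x^s\,\dd(\widehat\mu+\nu)+\frac1\eps\int w^2\,\dd\widehat\mu .
\]
By independence of the units, $\var\int f\,\dd\widehat\mu\leq\int f^2\,\dd\nu$ for bounded $f$. The four terms therefore have $L^2$ norms at most constants times $F$, $\sigma$, $F+\sigma$ and $F+\sigma$, where the last uses $|w|\leq2\eps B$.
\end{proof}

\noindent{\it Upper bound.} Write $\widehat\Phi(u,\eps)=\sum_g\Phi(\widehat\mu_{g,u},\eps)$ and $\lambda_k=2^{-k}\widehat\eps(t)$ for $k\geq0$. By \eqref{eq::roots}, the integral of $\widehat\Phi(\cdot,\lambda_k)$ over the interval $\{u\leq t\colon\widehat\eps(u)\leq\lambda_k\}$ is at most $\lambda_k$. Where $\lambda_{k+1}<\widehat\eps(u)\leq\lambda_k$, \eqref{eq::scaling} gives $\widehat\Phi(u,\widehat\eps(u))\leq2\widehat\Phi(u,\lambda_k)$. Summing over $k$, as in the doubling argument of online learning, we get
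\[
\int_0^t\widehat\Phi(u,\widehat\eps(u))\,\dd u\leq4\,\widehat\eps(t).
\]
The process $\check\Theta-\Theta$ is a martingale plus a drift. By the equality in Lemma~\ref{lemma::duality}, the drift has density at most $\widehat\Phi(u,\widehat\eps(u))$ in absolute value, and $\sum_{g,i}\check w_{g,i}(u)^2\leq4\widehat\eps(u)\widehat\Phi(u,\widehat\eps(u))$. On $[0,t]$, the drift is thus bounded by $4\widehat\eps(t)$, and the predictable variation by $16B\,\widehat\eps(t)^2$. Doob's inequality gives
\[
\E\sup_{u\leq t}\{\check\Theta(u)-\Theta(u)\}^2\lesssim\E\,\widehat\eps(t)^2 .
\]
By monotonicity, $\widehat\eps(t)\leq\max\{\eps,\int_0^t\widehat\Phi(u,\eps)\,\dd u\}$ for every $\eps>0$. Take $\eps=\eps_n(t)$. Minkowski's inequality and Lemma~\ref{lemma::empirical} then give $\norm{\widehat\eps(t)}_2\lesssim\eps_n(t)$.

\medskip\noindent{\it Lower bound.} Let $\eps=\eps_n(t)$, let $d_g(u,\cdot)=d_{n\mu_{g,u},\eps}$, and put
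\[
Q=n\sum_g\int_0^t\int d_g(u,x)^2\,\mu_{g,u}(\dd x)\,\dd u .
\]
By \eqref{eq::roots}, $\sum_g\int_0^td_g(u,0)\,\dd u=\eps(1+Q)$. With $c_0=\min\{1/4,(B/8)^{1/2}\}$, define
\[
\alpha_g^\pm(u,x)=\frac B2\pm\frac{(2g-1)c_0}{1+Q}\,d_g(u,x)I\{u\leq t\}.
\]
These hazards belong to $\Acal$ and are at least $B/4$. The two values of $\Theta(t)$ differ by $2c_0\eps$. The Kullback--Leibler divergence between the two sample distributions is
\[
\E^+\sum_i\int Y_i\Big(\alpha^+\log\frac{\alpha^+}{\alpha^-}-\alpha^++\alpha^-\Big)\dd u\leq\frac{16c_0^2Q}{B(1+Q)^2}\leq\frac12,
\]
where we used $y\log(y/z)-y+z\leq(y-z)^2/z$ and $Y_i(u)\leq I\{C_i\geq u\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. Any estimator therefore errs by at least $c_0\eps$ with probability at least $1/4$ under one of the two distributions. This gives $c_1=c_0^2/4$. \qed

\begin{proof}[Proof of Corollary~\ref{corollary::rates}]
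For $0<y\leq B$, the infimum of $\int_0^1d^2\,\dd x$ over $d\in\Dcal$ with $d(0)=y$ is of order $y^{2+1/s}$. For the upper bound take $d=(y-Lx^s)_+$. For the lower bound, a polynomial of degree $p$ with value $y$ at zero has $L^2[0,h]$ norm $\gtrsim yh^{1/2}$, while the remainder has norm at most $Lh^{s+1/2}$. Take $h$ to be a small multiple of $y^{1/s}$.

Maximising over $y$ now gives
\[
\Phi(n\mu_{g,u},\eps)\asymp\min\big[1,\{n\eps(\tau-u)^\gamma\}^{-s/(s+1)}\big].
\]
For $n\eps\geq2$, the integral over $[0,\tau]$ is of order $(n\eps)^{-s/(s+1)}$, $(n\eps)^{-s/(s+1)}\log(n\eps)$ and $(n\eps)^{-1/\gamma}$ in the three cases. At the stated values of $\eps$, the two sides of the first equation in \eqref{eq::roots} are thus of the same order. Its right side is nonincreasing in $\eps$, so the root is of that order too.
\end{proof}

\end{document}
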